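# How Many Features Can a Network Compute at Once in Superposition?

Claude

*Autonomous unpublished manuscript*

## Abstract

A network computes in superposition when it processes more sparse features than it has neurons. The known lower bound on its size counts parameters. It does not grow with the number $s$ of simultaneously active features, and it falls short of the known constructions even for $s=2$. We determine the optimal size in two settings. (1) For real-valued features, exactly emulating a sparse ReLU layer with $m$ weights takes $\Theta(\sqrt{ms})$ neurons, for all $s$ up to a fixed power of $m$. The lower bound holds for every $s$, at any depth and weight precision, and for all standard activations. It exceeds the parameter count by a factor of order $\sqrt s$. (2) For $m$ pairwise ANDs of $d$ Boolean features, with weights in $\{-1,0,1\}$ and $s=O(\sqrt{\log m})$, the optimal size is $(1+o(1))\sqrt{8m\log_3 d}$. This closes the gap left by Adler and Shavit, including the leading constant.

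## 1 Introduction

The superposition hypothesis holds that a neural network simulates a much wider, sparsely active network by assigning overlapping directions to its features (Elhage et al., 2022). Storing features in this way is cheap: $m$ features, of which $s$ are active, fit in $(s\log m)^{O(1)}$ dimensions. Computing with them costs more, because the network must also hold the weights that connect them. This cost limits how many features a model can use, and hence how many an interpretability method should expect to find.

Hänni et al. (2024) emulate sparse Boolean layers of $m$ gates at width $\widetilde O(m^{2/3}s^2)$. For $m$ pairwise ANDs and a constant number of bits per weight, Adler and Shavit (2024) prove that $\Omega(\sqrt{m\log m})$ neurons are necessary. They also prove that $O(\sqrt m\log m)$ suffice when $s$ is constant. Their construction grows exponentially with $s$, while their lower bound does not grow at all. Neither paper treats real-valued features. It has therefore been unclear whether interference among active features is a defect of particular constructions or a cost that every network pays. We ask:

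<p align="center"><i>How many neurons does it take to compute with m features when s of them are active at once?</i></p>

Our approach has two points of contact with the analysis of in-context learning by Z. Shi et al. (2024). In their regression setting, a model of rank $r$ covers only $r$ feature directions, so the best small model is a truncation of the large one. Our lower bound has a similar count for *sets* of features: a network with $N$ neurons covers at most $N^{2s}/(s!)^2$ directions in the space whose basis is the $s$-subsets. In their parity setting, logarithmically many heads handle every pair of features because distinct indices differ in some binary digit. We use the same test to separate superposed features without giving each a neuron.

**Contributions and comparison with earlier work:**

- For real-valued features, we prove that $\Omega(\sqrt{ms})$ neurons are necessary (Theorem 4.1). Parameter counting gives only $\Omega(\sqrt m)$.
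- We match this bound with an exact emulation that can be composed over layers (Theorem 4.2).
- We show that a smaller network with a stable learning rule explains only an $O(N/\sqrt{ms})$ fraction of the variance. Truncation attains this order on block-structured inputs (Theorem 4.3).
- For pairwise ANDs, we find the asymptotically exact size when $s=O(\sqrt{\log m})$. For larger $s$, we replace the exponential dependence of Adler and Shavit by a quadratic one (Theorem 5.1).

## 2 Related Work

**Superposition.** D. Shi et al. (2026) survey the area. Garg et al. (2026) bound the dimension needed to read stored features linearly, and Li et al. (2026) study many decisions read from one stored vector. Bushnaq and Mendel (2024) approximately embed many small networks in a larger one. The noise estimates of Linsefors and Bushnaq (2025) for such an embedding suggest the scale $\sqrt{ms}$. To our knowledge, no lower bound of this order was known for general networks. The closest work is that of Adler and Shavit (2024), whose Boolean task we adopt. The lower bound in Theorem 5.1 is their counting argument with the constant retained.

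**Techniques.** Square-root savings for a single evaluation go back to Lupanov (1973) and Paterson and Stockmeyer (1973). Counting the dimension of a space of products is due to Shoup and Smolensky (1997); see also Raz (2010). We apply it to exterior products of gradients, in the spirit of Lovász (1977). Our constructions use superimposed codes (Kautz and Singleton, 1964; Eppstein et al., 2007), digit tests (Cormode and Muthukrishnan, 2005) and blocked dictionaries (Brodnik and Munro, 1999). Our method for serving several queries together is related to batch codes (Ishai et al., 2004) and Lagrange coding (Yu et al., 2019).

## 3 Preliminary

**Notations.** Write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The standard basis of $\mathbb R^m$ is $\mathbf e_1,\dots,\mathbf e_m$. The vectors $\mathbf e_J=\bigwedge_{j\in J}\mathbf e_j$ with $|J|=k$ form an orthonormal basis of $\bigwedge^k\mathbb R^m$. A feature is *active* if its value is nonzero.

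**Superposed representation.** Let $\ell=\lceil\log(m+1)\rceil$. A *cell* is a residue class modulo one of the first $4s\ell$ primes. Let $\chi(i)$ be the $0/1$ vector marking the cells that contain $i$. Distinct elements of $[m]$ share fewer than $\ell$ cells, so

$$|I|\le s,\ i\notin I\quad\Longrightarrow\quad\text{some cell contains } i \text{ and no element of } I. \tag{1}$$

A feature vector $z\ge0$ is represented by $\Phi z$. Column $i$ of $\Phi$ is

$$\chi(i)\otimes\big(\mathrm{bin}(i),\,\mathbf 1-\mathrm{bin}(i)\big),$$

where $\mathrm{bin}(i)\in\{0,1\}^\ell$ is the binary expansion of $i$. This matrix has $(s\log m)^{O(1)}$ rows, and its columns have pairwise cosines at most $1/(4s)$. If at most $s$ features are active, then by (1), $z_i$ is the minimum of $\Phi z$ over the support of column $i$.

**ReLU networks.** A ReLU network is a composition of layers $x\mapsto\mathrm{ReLU}(Ax+b)$. Its *size* is its total number of neurons, including inputs and outputs. It is *ternary* if all weights and biases lie in $\{-1,0,1\}$. It *emulates* a map $F$ on an input $z$ if it sends $\Phi z$ to $\Phi F(z)$. The same code is used at both ends, so emulators can be composed.

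## 4 Real-Valued Features

**Data and task.** A *sparse layer* is a map

$$F(z)=\mathrm{ReLU}(\Theta z-\beta),$$

where $\Theta\in\mathbb R^{m\times m}$ has at most $m$ nonzero entries and $\beta\ge0$. Fix any $\delta\in(0,1]$. An input $z$ is *admissible* if its entries lie in $\{0\}\cup[\delta,1/\delta]$, at most $s$ are active, and the active columns of $\Theta$ contain at most $s$ nonzero entries in total.

For lower bounds it is enough to take $\Theta=\mathrm{diag}(\theta)$, $\beta=0$ and $z=\mathbf 1_S$ with $|S|=s$. The task is then to report $\theta_i$ for each $i\in S$. We consider two families of supports. One consists of all $s$-subsets. The other, defined when $s$ divides $m$, consists of the *transversals*, which contain one feature from each of $s$ equal blocks.

**Model.** The lower bounds allow more than ReLU networks. An *$N$-unit model* has a strictly lower triangular weight matrix $W\in\mathbb R^{N\times N}$. On support $S$ it computes

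$$y_v=\sum_{u<v}W_{vu}x_u,\qquad x_v=\sigma_{v,S}(y_1,\dots,y_v),\qquad (\hat\theta_{S,i})_{i\in S}=D_S(y_1,\dots,y_N). \tag{2}$$

Only $W$ may depend on $\theta$. The activations $\sigma_{v,S}$ and decoders $D_S$ may depend arbitrarily on $S$. We require them to be *tame*, meaning definable in one o-minimal expansion of the real field. This covers ReLU, thresholds, sigmoid, GELU, products, softmax and layer normalization (van den Dries, 1998; Wilkie, 1999).

Fix any input encoding and any tame output decoder. All ReLU networks of size at most $N$ then arise from a single $(N+1)$-unit model. Put a constant unit and the inputs first, put the outputs last, and let the zero pattern of $W$ determine the layers.

### 4.1 Optimal Size

> **Theorem 4.1 (Lower bound for real features).** Let $\mathcal S$ be a family of $s$-subsets of $[m]$, and fix an $N$-unit model. Suppose that for every $\theta\in(1,2)^m$ and every $\varepsilon>0$, some $W$ gives $|\hat\theta_{S,i}-\theta_i|\le\varepsilon$ for all $S\in\mathcal S$ and $i\in S$. Then
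> $$|\mathcal S|\le \frac{N^{2s}}{(s!)^2}.$$
> In particular, $N\ge\sqrt{ms}/\mathrm e$ if $\mathcal S$ consists of all $s$-subsets or all transversals.

*Proof sketch.* To first order, a change $\dot W$ in the weights affects the computation only through $\dot Wx$. All $s$ outputs share the same activation vector $x$. The exterior product of their gradients is therefore symmetric in $s$ copies of $x$ and alternating in $s$ rows of $W$. This leaves $\binom{N+s-1}{s}\binom Ns$ dimensions, and each support needs its own. See Appendix B.1. ∎

> **Theorem 4.2 (Optimal emulation).** There is an absolute constant $c>0$ such that the following holds for large $m$ and $1\le s\le m^c$. Every sparse layer is emulated exactly, on all admissible inputs, by a ReLU network of size $O(\sqrt{ms})$ and depth $O(\log 2s)$. The implied constants do not depend on the layer or on $\delta$.

*Proof sketch.* Digit tests recover the indices of the active features. The weights are stored as polynomials of degree less than $s$ in a square array of side about $\sqrt{m/s}$. We multiply this array by Lagrange polynomials chosen so that each query contributes zero at every other query's evaluation point. This takes one matrix of side $O(\sqrt{ms})$. See Appendix C.1. ∎

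**Example.** Let $m=sk^2$, and arrange each block as a $k\times k$ array. For a transversal, use $k$ units per block to mark the active column. Use $k$ more units to receive that column of $\theta$, from which the decoder selects the active row. This model is exact and has $2sk=2\sqrt{ms}$ units. Thus Theorem 4.1 is tight within a factor $2\mathrm e$ for transversals, however large $s$ is.

**Implications.** An $N\times N$ weight matrix has $N^2$ entries, but it can serve only $O(N^2/s)$ independently adjustable real features when $s$ are used together. If features are active at rate $\rho=s/m$, a network computes with $O(\rho^{-1/2})$ features per neuron. In the range of Theorem 4.2, greater depth and other activations improve on our ReLU network by at most a constant factor.

### 4.2 Behavior of Smaller Models

We now allow large errors. Draw $\theta\sim\mathcal N(0,I_m)$, and independently draw $S$ uniformly from either family of supports. A *learning rule* is a tame map $\theta\mapsto W(\theta)$ under which each prediction is Lipschitz in $\theta$. Its loss is

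$$\mathcal L=\frac1s\,\mathbb E\sum_{i\in S}(\hat\theta_{S,i}-\theta_i)^2,$$

so predicting zero has loss $1$. The rule has *sensitivity at most $\kappa$* if

$$\mathbb E\sum_{i\in S}\|\nabla_\theta\hat\theta_{S,i}\|^2\le\kappa\,\mathbb E\sum_{i\in S}\hat\theta_{S,i}^2 .$$

> **Theorem 4.3 (Loss of smaller models).** Every learning rule of sensitivity at most $\kappa$ for an $N$-unit model satisfies
> $$\mathcal L\ge1-\frac{3\kappa N}{\sqrt{ms}}.$$

The proof is in Appendix B.2.

**Implications.** Predictions that are affine in $\theta$ have sensitivity at most $1$. In the example above, keeping $r$ blocks and discarding the others uses $N=2rk$ units and gives $\mathcal L=1-N/(2\sqrt{ms})$. Among rules of sensitivity at most $1$, truncation therefore explains at least one sixth of the best possible variance. This parallels the truncation result of Z. Shi et al. (2024).

Constant accuracy already forces the full size when the predictions are $\Lambda$-Lipschitz for a constant $\Lambda$. If $\mathcal L\le1/2$, their root mean square is at least $1-2^{-1/2}$. We may then take $\kappa=12\Lambda^2$, which gives $N\ge\sqrt{ms}/(72\Lambda^2)$.

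## 5 Boolean Features

**Data and task.** An instance of *2-AND* is an ordered list of $m$ distinct pairs $\{i_t,j_t\}\subseteq[d]$. It defines $F(z)_t=z_{i_t}z_{j_t}$ for $z\in\{0,1\}^d$. Necessarily $m\le\binom d2$. We assume $d\le2m$, since an instance uses at most $2m$ inputs. Inputs have at most $s$ ones, where $s\ge2$. Here $\Phi$ is the code for $2m$ features and sparsity $s^2$, and shorter vectors are padded with zeros.

**Model.** Let $N^*(d,m,s)$ be the least $N$ such that every instance is emulated on all these inputs by a ternary network of size at most $N$.

### 5.1 Optimal Size

> **Theorem 5.1 (Optimal size for 2-AND).** If $m\to\infty$ and $2\le s=O(\sqrt{\log m})$, then
> $$N^*(d,m,s)=(1+o(1))\sqrt{8m\log_3 d}.$$
> The upper bound is attained at constant depth with $(2+o(1))m\log_3d$ weights. Moreover, there is an absolute $c>0$ such that for all $s\le m^c$, constant depth and size $O\big((1+s^2/\log m)\sqrt{m\log m}\big)$ suffice.

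*Proof sketch.* An instance carries $n=(2+o(1))m\log_3d$ ternary digits of information, and a layered network of size $N$ has at most $N^2/4$ weights. For the construction, we compress the instance to that length and store it between two layers of about $\sqrt n$ neurons each. A much smaller directory locates the record for each active pair. See Appendix C.2. ∎

**Implications.** Since $\log d=\Theta(\log m)$, both lower bounds of Adler and Shavit are attained: $\Theta(\sqrt{m\log m})$ neurons and $\Theta(m\log m)$ bits of parameters. At constant sparsity, $N$ neurons compute $\Theta(N^2/\log N)$ ANDs, regardless of how many gates each input feeds.

## 6 More Discussions about the Assumptions

**Fixed encodings.** As in the lower bound of Adler and Shavit, the input and output encodings are chosen before the instance. Otherwise they could store $\theta$ at no cost. Internal representations are unrestricted.

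Theorem 4.1 also applies to ordinary network compression. Consider a network that reads the binary index of one feature per block, recognizes the features with $m$ hidden neurons, and outputs the $s$ selected weights. It has $O(s\log(2m/s))$ inputs and outputs. For $s=o(m)$ and some $\theta$, every equivalent ReLU network needs $(1/\mathrm e-o(1))\sqrt{ms}$ hidden neurons.

**Discrete and continuous weights.** Lemma C.5 answers $\log m$ queries to a table of $m$ ternary digits with $O(\sqrt m)$ neurons, by packing several answers into one activation. So the bound $\sqrt{ms}$ fails for discrete tables. This explains why Theorem 4.1 asks for arbitrary accuracy and Theorem 4.3 for bounded sensitivity.

## 7 Conclusion

With $s$ of $m$ real-valued features active, computation in superposition needs $\Omega(\sqrt{ms})$ neurons, and this many suffice for $s\le m^c$. For Boolean ANDs with few active inputs, the parameter count is exact to leading order. The two answers differ because simultaneous computations share one activation vector, into which a few discrete answers can be packed but continuous ones cannot.

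# Appendix

## A Limitations

The constructions are asymptotic, and we have not optimized the small constant $c$. They rely on exact arithmetic: real arithmetic in Theorem 4.2, and integers of $O(\log m)$ bits in Theorem 5.1. We do not claim that training finds them. For $s>m^c$, we match Theorem 4.1 only on transversals. For Boolean features, the optimal dependence on $s$ beyond $O(\sqrt{\log m})$ remains open.

## B Deferred Proof for the Lower Bounds

Compositions and derivatives of tame maps are tame. We also use the following facts (van den Dries, 1998, Chapters 3, 6 and 7).

- **(T1)** A tame family of nonempty sets has a tame choice function.
- **(T2)** A tame map on an open set is $C^1$ outside a relatively closed null set. If it takes finitely many values, it is locally constant there.
- **(T3)** For a tame family of functions on an interval, there is a constant $K$ such that each member is continuous and monotone on each of at most $K$ subintervals covering all but finitely many points.

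### B.1 Proof of Theorem 4.1

By (T1), choose the weights as a tame function $W(\theta,\varepsilon)$. Put $g_{S,i}=\hat\theta_{S,i}-\theta_i$, so that $|g_{S,i}|\le\varepsilon$. Applying (T3) along lines parallel to the $j$-th axis, and then Fubini's theorem, gives

$$\int_{(1,2)^m}|\partial_jg_{S,i}|\,d\theta\le2K\varepsilon,$$

with $K$ independent of $\varepsilon$. There are finitely many triples $(S,i,j)$. Hence for any $\eta>0$ we can choose $\varepsilon$, and a point $\theta$ at which Lemma B.1 holds, such that

$$\|\nabla\hat\theta_{S,i}-\mathbf e_i\|\le\eta\qquad\text{for all }S\in\mathcal S,\ i\in S.$$

For small $\eta$, the vectors $\bigwedge_{i\in S}\nabla\hat\theta_{S,i}$ are close to the orthonormal vectors $\mathbf e_S$, so they are linearly independent. By Lemma B.1 they all lie in the space $U_s$ of Lemma B.2. Therefore $|\mathcal S|\le N^{2s}/(s!)^2$.

Both named families have at least $(m/s)^s$ members. Since $s!\ge(s/\mathrm e)^s$, we obtain $N^2\ge ms/\mathrm e^2$. ∎

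### B.2 Proof of Theorem 4.3

For almost every $\theta$, let $P_S$ be the orthogonal projection onto the space $R(x_S)$ of Lemma B.1. Put

$$A=\frac1s\mathbb E\sum_{i\in S}\hat\theta_{S,i}^2,\qquad B=\frac1s\mathbb E\sum_{i\in S}\|P_S\mathbf e_i\|^2.$$

Both distributions of $S$ satisfy $\Pr[J\subseteq S]\le(s/m)^{|J|}$ for every $J$. Applying Lemma B.3 at each fixed $\theta$ gives $B\le3N/\sqrt{ms}$.

Gaussian integration by parts is valid for Lipschitz functions. Together with Lemma B.1 and Cauchy–Schwarz, it gives

$$\frac1s\mathbb E\sum_{i\in S}\theta_i\hat\theta_{S,i}
=\frac1s\mathbb E\sum_{i\in S}\partial_i\hat\theta_{S,i}
=\frac1s\mathbb E\sum_{i\in S}\langle\nabla\hat\theta_{S,i},P_S\mathbf e_i\rangle
\le\sqrt{\kappa AB}.$$

Thus $\mathcal L\ge1-2\sqrt{\kappa AB}+A\ge1-\kappa B$. ∎

### B.3 Auxiliary Lemmas

Let $W(\theta)$ be tame. At a fixed point $\theta$ of differentiability, and for $x\in\mathbb R^N$, let $M(x)$ be the $N\times m$ matrix whose $j$-th column is $(\partial_jW)x$. Let $R(x)\subseteq\mathbb R^m$ be its row space. The map $x\mapsto M(x)$ is linear and does not depend on $S$.

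**Lemma B.1.** For almost every $\theta$, we have $\nabla\hat\theta_{S,i}\in R(x_S)$ for all $S$ and $i\in S$, where $x_S$ is the activation vector on support $S$.

*Proof.* By (T2), we may work near a point where $W$ and all quantities in (2) are $C^1$, and where each map $\theta\mapsto(y_1,\dots,y_v)$ has constant rank, for every $S$.

Fix $S$. Suppose a direction $\xi$ satisfies $\partial_\xi y_1=\dots=\partial_\xi y_v=0$. By the constant rank theorem, $\xi$ is tangent to a curve on which $y_1,\dots,y_v$ are constant. Then $x_v$ is constant on that curve, so $\partial_\xi x_v=0$. For $v=N$, the same argument gives $\partial_\xi\hat\theta_{S,i}=0$.

Now let $\xi\in\ker M(x_S)$, which means $(\partial_\xi W)x_S=0$. Differentiating (2) gives

$$\partial_\xi y_v=\sum_{u<v}W_{vu}\,\partial_\xi x_u .$$

By induction on $v$, all $\partial_\xi y_v$ and $\partial_\xi x_v$ vanish. Hence $\partial_\xi\hat\theta_{S,i}=0$. The gradient is thus orthogonal to $\ker M(x_S)$, so it lies in $R(x_S)$. ∎

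**Lemma B.2.** The space $U_k=\sum_{x\in\mathbb R^N}\bigwedge^kR(x)$ has dimension at most $N^{2k}/(k!)^2$.

*Proof.* For $k>N$ the space is zero. Otherwise, $\bigwedge^kR(x)$ is spanned by the exterior products of $k$ rows of $M(x)$, and there are $\binom Nk$ choices of rows. For each choice, the product is a vector-valued homogeneous polynomial of degree $k$ in $x$. Its values lie in the span of its $\binom{N+k-1}k$ coefficients. Therefore

$$\dim U_k\le\binom Nk\binom{N+k-1}k=\frac{\prod_{j=0}^{k-1}(N^2-j^2)}{(k!)^2}\le\frac{N^{2k}}{(k!)^2}.\qquad∎$$

**Lemma B.3.** Suppose a random set $S$ satisfies $\Pr[J\subseteq S]\le\rho^{|J|}$ for all $J$. For any vectors $x_S$, the orthogonal projections $P_S$ onto $R(x_S)$ satisfy

$$\mathbb E\sum_{i\in S}\|P_S\mathbf e_i\|^2\le3N\sqrt\rho .$$

*Proof.* Write $P_S[J]$ for the principal submatrix on $J$, and $\Pi_k$ for the orthogonal projection onto $U_k$. The operator $\bigwedge^kP_S$ is the orthogonal projection onto $\bigwedge^kR(x_S)\subseteq U_k$. So for $|J|=k$,

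$$\det P_S[J]=\big\|(\textstyle\bigwedge^kP_S)\mathbf e_J\big\|^2\le\|\Pi_k\mathbf e_J\|^2.$$

The right side sums to $\dim U_k$ over all $J$ of size $k$. Expanding in principal minors and using Lemma B.2,

$$\mathbb E\det(I+P_S[S])=\mathbb E\sum_{J\subseteq S}\det P_S[J]\le\sum_{k\ge0}\frac{(\rho N^2)^k}{(k!)^2}\le\mathrm e^{2N\sqrt\rho}.$$

The eigenvalues of $P_S[S]$ lie in $[0,1]$, where $1+t\ge2^t$. Hence $\det(I+P_S[S])\ge2^{\operatorname{tr}P_S[S]}$. Jensen's inequality now gives $\mathbb E\operatorname{tr}P_S[S]\le2N\sqrt\rho/\ln2\le3N\sqrt\rho$. This trace is the sum in the statement. ∎

## C Deferred Proof for the Constructions

Fix a constant $\gamma>0$, and let $\tau$ be the power of two in $[m^\gamma,2m^\gamma)$. Assume that $m$ is large and $s\le\sqrt\tau$.

A subnetwork is *small* if it has constant depth and $O(\tau^C)$ neurons. Its depth and the implied constant may depend on $\gamma$, but the exponent $C$ is absolute. Taking $\gamma=1/(3C)$ and $c=\gamma/2$ therefore gives every small subnetwork below size $O(m^{1/3})$.

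Signed values are carried as differences of two nonnegative signals. A list has a fixed number of slots, each with a bit saying whether it is occupied. Addresses are written in binary. All signals have bounds that are known when the network is built.

### C.1 Proof of Theorem 4.2

Number the nonzero entries of $\Theta$ column by column. Form five tables of length at most $m$. Two give the first entry and the number of entries of each column. Two give the row and the value of each entry. The last is $\beta$.

The network proceeds as follows.

1. Lemma C.2 turns $\Phi z$ into the list of active pairs $(i,z_i)$.
2. Two calls to Lemma C.4, with amplitudes $1$, give the range of entries in each active column. Lemma C.1 converts these ranges to binary and lists the at most $s$ entries they contain, each with its amplitude $z_i$.
3. Two more calls give the row $j$ and the product $\Theta_{ji}z_i$ for each listed entry. Convert the rows to binary and add the products with equal row.
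4. A last call gives $\beta_j$ for the distinct listed rows. Subtract it and apply ReLU. Every unlisted row has output zero because $\beta\ge0$.
5. Lemma C.2 encodes the resulting list as $\Phi F(z)$.

There are five calls to Lemma C.4, and all other parts are small. The size is $O(\sqrt{ms})$ and the depth is $O(\log2s)$. ∎

### C.2 Proof of Theorem 5.1

**Lower bound.** Every weight joins an odd layer to an even layer, so a network of size at most $N$ has at most $N^2/4$ weights. There are at most $2^N$ sequences of layer widths. Hence there are at most $2^N3^{N^2/4+N}$ ternary networks of this size.

With $U=\binom d2$, the number of instances is

$$U(U-1)\cdots(U-m+1)\ge(U!)^{m/U}\ge(U/\mathrm e)^m.$$

Distinct instances differ on an input with two ones, so they need distinct networks. Since $d\ge\sqrt{2m}\to\infty$, we get $N^2/4+2N\ge(2-o(1))m\log_3d$. This is the claimed lower bound.

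**The main table.** Encode a pair $i<j$ by the key $(i-1)d+j\in[d^2]$. Sort the $m$ keys of the instance. Cut them into $B=\lceil m/b\rceil$ consecutive blocks of at most $b=\lceil\log m\rceil$ keys. Let $n_j$ be the number of integers from the first to the last key of block $j$, inclusive. Then $\sum_jn_j\le d^2$.

For each key in block $j$, store its offset from the first key in $\lceil\log_3n_j\rceil$ ternary digits. Store its output index in $\lceil\log_3m\rceil$ more. By concavity of the logarithm, the total length is

$$n\le bB\Big(\log_3\frac{d^2}B+\log_3m+2\Big)\le(m+b)(2\log_3d+\log_3b+2)=(2+o(1))m\log_3d.$$

**The directory.** Each block has a record of fixed length $O(\log m)$. It gives the block's first key, its position in the main table, its offset length and its number of keys. Level $l$ of the directory holds every $\tau^l$-th record, starting with the first. Each level has $O(m)$ digits, and some level $l=O(1/\gamma)$ has at most $\tau$ records.

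To search for a key, start at that level and find the last record whose first key does not exceed the query. If there is none, the key is absent. Otherwise, the corresponding record on the next level down lies in a known window of $\tau$ consecutive records. Continuing to level $0$ locates the only block that can contain the key. One window of $O(\log^2m)$ digits in the main table then gives its output index or shows that it is absent.

**The network.** List the active inputs by Lemma C.2 and form their at most $\binom s2$ keys. If $s=O(\sqrt{\log m})$, there are $O(\log m)$ keys. Search for all of them together, using Lemma C.5 once for each directory level and once for the main table. Lemma C.1 processes the windows. Finally, encode the output indices by Lemma C.2.

The directory costs $O(\sqrt m)$ neurons, and the main table costs $2\sqrt n+O(m^{1/3})$. The total is at most $(1+o(1))\sqrt{8m\log_3d}$, at constant depth. The two layers holding the main table are joined by $(1+o(1))n$ weights. All other consecutive layers contribute $O(m+m^{1/3}\sqrt n)=o(m\log d)$ weights.

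For larger $s$, split the keys into $O(1+s^2/\log m)$ groups of at most $\lceil\log m\rceil$ keys. Give each group its own copy of the search network. ∎

### C.3 Auxiliary Lemmas

**Lemma C.1 (Basic operations).** Small networks can perform the following operations.

1. On $\tau^{O(1)}$ bits: add or multiply a list of integers, divide with remainder, compare, and sort.
2. Multiply a bounded real signal by a bit, or by an integer given by $\tau^{O(1)}$ bits.
3. Convert an integer signal in $[0,m^{O(1)}]$ to binary.

Operations 1 and 3 have ternary networks. So does multiplying an integer signal of magnitude $m^{O(1)}$ by a bit or by a fixed integer of magnitude $m^{O(1)}$.

*Proof.* A ternary network multiplies a signal by a fixed integer at most $\tau$ by copying it and adding the copies. Expansion in base $\tau$ extends this to fixed integers of magnitude $m^{O(1)}$ at constant depth. Applied to a constant neuron, it also supplies biases of that magnitude. For integers $v$ and $k$,

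$$\mathbf 1[v\ge k]=\mathrm{ReLU}(v-k+1)-\mathrm{ReLU}(v-k).$$

The operations in part 1 have majority circuits of constant depth and polynomial size (Chandra et al., 1984; Hesse et al., 2002). The identity above simulates their gates.

For part 2, a bit $b$ and a signal $0\le v\le H$ satisfy $bv=\mathrm{ReLU}(v-H(1-b))$. For an integer with digits $b_j$, take $\sum_j2^jb_jv$.

For part 3, the leading base-$\tau$ digit of $v<\tau^{l+1}$ is $\sum_{j=1}^{\tau-1}\mathbf 1[v\ge j\tau^l]$. Subtract its contribution and repeat a constant number of times. Part 1 writes each digit in binary. ∎

**Lemma C.2 (Separating features).** Small networks convert between $\Phi z$ and the list of active pairs $(i,z_i)$, whenever $z\ge0$ is bounded and obeys the sparsity bound of $\Phi$. Decoding assumes that active entries are at least $\delta$. For Boolean $z$, both networks are ternary.

*Proof.* For each coordinate $v$ of $\Phi z$, the bit $\mathbf 1[v>0]$ equals $\mathrm{ReLU}(v/\delta)-\mathrm{ReLU}(v/\delta-1)$. In the Boolean case take $\delta=1$.

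Each cell has two coordinates for each digit position. If the cell has no active feature, both are zero. If it has two or more, these differ in some digit, and both coordinates at that position are positive. So the cell has exactly one active feature if and only if exactly one coordinate is positive at every position.

In that case the positive coordinates spell the feature's index, and the two coordinates at any position sum to its value. By (1), every active feature is alone in some cell. Lemma C.1 removes duplicates and moves the values into a list.

Conversely, Lemma C.1 computes column $i$ of $\Phi$ from $i$, multiplies it by $z_i$, and sums over the list. ∎

**Lemma C.3 (Sparse access to a matrix).** Fix $T\in\mathbb R^{B\times A}$ with $A,B\le m^{O(1)}$. Suppose a bounded vector $x\ge0$ is given as a list of at most $\tau^2$ entries, together with a list $J$ of at most $\tau^2$ rows. The values $(Tx)_b$ for $b\in J$ can be computed at constant depth by two consecutive layers of $A$ and $B$ neurons and small subnetworks. If $T$ is ternary and $x$ has integer entries of magnitude $m^{O(1)}$, the network is ternary.

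*Proof.* Use the cells of Section 3 for the universe $[\max(A,B)]$ and sparsity $\tau^2$. There are $\tau^{O(1)}$ of them. Let $H$ be a fixed integer upper bound on $\|x\|_1$ and $\|Tx\|_\infty$, and let $I$ be the set of listed addresses of $x$.

Using (1) and Lemma C.1, choose for each $a\in I$ a cell containing no other element of $I$, and place $x_a$ in it. Call the resulting vector $w$. Let $u$ mark the cells disjoint from $I$, and let $u'$ mark those disjoint from $J$. Then for every $a\in[A]$,

$$\mathrm{ReLU}\big(\langle\chi(a),w-Hu\rangle\big)=x_a.$$

Indeed, an address in $I$ sees only its own value and no marked cell. An address outside $I$ sees a marked cell by (1), and values totalling at most $H$. These neurons form the first layer.

Neuron $b$ of the second layer computes

$$\mathrm{ReLU}\big((Tx)_b+H-2H\langle\chi(b),u'\rangle\big).$$

This equals $(Tx)_b+H$ for $b\in J$ and zero otherwise. Sum these neurons within each cell. For each $b\in J$, select a cell containing $b$ and no other element of $J$, and subtract $H$ from its sum.

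The signals $H$, $Hu$ and $2Hu'$ are prepared by small subnetworks. All weights touching the two layers, other than those of $T$, therefore lie in $\{-1,0,1\}$. ∎

**Lemma C.4 (Simultaneous real lookups).** For every $\theta\in\mathbb R^m$, there is a ReLU network of size $O(\sqrt{ms})$ and depth $O(\log2s)$ with the following property. Given at most $s$ distinct addresses $i_t$ and bounded amplitudes $z_t$, it outputs all the products $\theta_{i_t}z_t$.

*Proof.* **First, we serve addresses with distinct hash values.** Fix $q\le s$ and a function $h:[m]\to\{0,\dots,\tau-1\}$ computed by a small network. Let $A=\lceil\sqrt{m/q}\rceil$. Write each address $i$ in mixed radix as a triple $(a,g,k)\in[A]^2\times\{0,\dots,q-1\}$, and assign it the point

$$\alpha(i)=k+q\,h(i)\in\{0,\dots,Q-1\},\qquad Q=q\tau.$$

Addresses with the same $(a,g)$ have distinct points modulo $q$. So there is a polynomial $f_{a,g}$ of degree less than $q$ with $f_{a,g}(\alpha(i))=\theta_i$ at all of them.

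Consider at most $q$ queries $i_t=(a_t,g_t,k_t)$ with distinct values of $h$. Their points $\alpha_t=\alpha(i_t)$ are distinct. Define

$$L_t(X)=\prod_{u\ne t}\frac{X-\alpha_u}{\alpha_t-\alpha_u},\qquad
\lambda_a=\sum_{t:\,a_t=a}z_tL_t,\qquad
\psi_g=\sum_{a\in[A]}f_{a,g}\lambda_a .$$

Since $\lambda_a(\alpha_t)=z_t\mathbf 1[a=a_t]$, we have

$$\psi_{g_t}(\alpha_t)=\theta_{i_t}z_t. \tag{3}$$

The denominator of $L_t$ divides $\alpha_t!\,(Q-1-\alpha_t)!$, and hence divides $Q!$. Thus $Q!\,L_t$ has integer coefficients of $\tau^{O(1)}$ bits. Lemma C.1 computes them: up to known signs, the coefficients of the numerator can be read from the value of $\prod_{u\ne t}(X+\alpha_u)$ at a large power of two. Multiplying by $z_t$ and by the fixed weight $1/Q!$, and summing over equal $a_t$, gives the coefficients of the nonzero $\lambda_a$.

A fixed matrix maps the $Aq$ coefficients of all the $\lambda_a$ to the $A(2q-1)$ coefficients of all the $\psi_g$. At most $q^2$ of its inputs are nonzero, and at most $2q^2$ of its outputs are needed. Apply Lemma C.3, doubling the columns to handle signs, and then evaluate (3) by Lemma C.1. This uses constant depth and at most $4Aq=O(\sqrt{mq})$ neurons, apart from small subnetworks.

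**Second, we choose the hash functions.** Take a prime $p\in(m,2m]$ and a uniformly random polynomial $f$ of degree less than $s$ over $\mathbb F_p$. Set $h(i)=(f(i)\bmod p)\bmod\tau$. A small network computes $h$. Its values are $s$-wise independent, and each value has probability at most $2/\tau$.

Call $h$ *good* for a set of $k\le s$ addresses if at most $k/2$ of them share their value with another. If $h$ is not good, then exposing the values in order produces more than $k/4$ repeats of earlier values. For $\tau\ge2^{20}$, the probability of this is at most

$$2^k(2k/\tau)^{k/4}\le2^k(2\tau^{-1/2})^{k/4}\le\tau^{-k/16}.$$

Draw $\lceil32/\gamma\rceil$ independent functions. The probability that some nonempty set of size at most $s$ has no good function is at most $\sum_{k\ge1}m^km^{-2k}<1$. Fix a choice for which every such set has one.

**Finally, we serve all addresses.** Use rounds $l=0,\dots,\lfloor\log s\rfloor$. Round $l$ contains one copy of the first construction for each hash function, with $q=\lfloor s/2^l\rfloor$. A small network finds the first function that is good for the remaining addresses. It sends the addresses with unshared values to that copy.

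At most half of the addresses remain after each round, so the capacities suffice and every query is served. The total size is

$$\sum_lO\big(\sqrt{ms/2^l}+m^{1/3}\big)=O(\sqrt{ms}).\qquad∎$$

**Lemma C.5 (Simultaneous ternary lookups).** Fix a table of $n\le m^{O(1)}$ ternary digits. A ternary network of constant depth and size $2\sqrt n+O(m^{1/3})$ can read any $O(\log m)$ windows, each consisting of $O(\tau\log m)$ consecutive digits.

*Proof.* Write the table column by column in a square array of side $\max(\lceil\sqrt n\rceil,\tau^2)$, padded with zeros. Subtract $1$ from each entry to obtain a ternary matrix $T$.

Each window meets at most two columns. Let $a_0,\dots,a_{k-1}$ be the distinct columns needed, so $k=O(\log m)$. Set $x_{a_t}=3^t=m^{O(1)}$, and set all other entries of $x$ to zero. At most $\tau^2$ rows are needed. For each such row $b$, Lemma C.3 gives $(Tx)_b$, and hence

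$$(Tx)_b+\sum_{t<k}3^t=\sum_{t<k}3^t(T_{b,a_t}+1).$$

The base-3 digits of this integer are the required table entries. Lemma C.1 extracts them. ∎
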